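# The Price of Dependence for Variance Estimation in Additive Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* additive model, backfitting, concurvity, minimax lower bound, plug-in bandwidth, variance estimation.

## Abstract

Plug-in bandwidths for additive models need an estimate of the error variance. We determine how accurate that estimate can be when the number of covariates $D$ is a power of the sample size $n$. The components have $s$ bounded derivatives, the design density obeys a subpolynomial upper bound, and departure from independent uniform covariates is measured by a bounded condition number $\kappa\ge1$. For $s=2$ and $D=\lfloor n^\delta\rfloor$, root-$n$ estimation is possible exactly when $\delta\le7/10$. The threshold for consistency is $\delta=8/9$ under independence, but $\delta=4/5$ for every fixed $\kappa>1$. For such $\kappa$ and $7/10<\delta\le4/5$, the minimax absolute error is

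$$\frac{D^5}{n^4}\exp\left\{-(1+o(1))\sqrt{8(10\delta-7)\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\log n}\right\}.$$

One formula describes the whole transition as $\kappa\to1$, which has infinitely many regimes. The lower bound holds with normal errors and with designs whose bivariate marginal densities all converge uniformly to 1. A multiresolution form of backfitting attains it, to the accuracy stated.

## 1 Introduction

The additive model (Hastie and Tibshirani [9]) describes a response through one smooth function of each covariate:

$$Y=m(X)+\varepsilon,\qquad m(x)=\alpha+m_1(x_1)+\dots+m_D(x_D).\tag{1}$$

It is usually fitted by backfitting (Buja *et al.* [4]), which requires a bandwidth for each component.

Opsomer and Ruppert [14] proposed a plug-in selector for these bandwidths. Every bandwidth depends on the error variance $\sigma^2$. Their Corollary 2.2 shows that $\sigma^2$ can be estimated at rate $n^{-1/2}$ when there are two twice differentiable components. This error is negligible beside the $n^{-2/7}$ relative rate that they state for the selector. They handle an arbitrary fixed number of covariates by treating them as independent, and their simulations suggest that moderate dependence does little harm. We ask how far the root-$n$ rate and the insensitivity to dependence extend when $D$ grows.

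For a fixed number of mutually independent covariates, Shen *et al.* [16] found the minimax rate for $\sigma^2$. Aronow and Lopatto [2] and Dobriban *et al.* [6] study rough designs in regression without additive structure. Additive models of growing dimension are treated by Ferrere *et al.* [8], who estimate the regression function, and by Jirak *et al.* [10], who study asymptotic equivalence.

The closest work concerns high-dimensional linear regression. Dicker [5] showed that, with known design covariance, $\sigma^2$ can be estimated when there are many more coefficients than observations. Verzelen and Gassiat [18] showed that an unknown covariance essentially removes this possibility. Kong and Valiant [11] obtained upper and lower bounds under unknown covariance, using polynomial approximation of its inverse in the well-conditioned case. An additive model has no given dimension, since signal and dependence can occur at every resolution. Our least favorable model and our estimator both use a range of resolutions at once, and this is what determines the exponents and constants below.

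This article has two aims: (1) to prove a lower bound for estimating $\sigma^2$ as a function of $n$, $D$ and the strength of dependence, and (2) to show that the bound is attained. Section 2 states the results and their consequence for plug-in bandwidths. Section 3 describes the estimator and Section 4 the least favorable example. All proofs are in the Appendix.

## 2 Theoretical Properties

### 2.1 A Simple Case

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), where $X$ has an unknown density $f$ on $[0,1]^D$ with marginals $f_d$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm. For matrices and operators, $\|\cdot\|$ is the operator norm.

Let $\mathcal H$ be the space of square integrable additive functions $u=u_0+\sum_du_d(x_d)$, normalized by $\int u_d=0$. Define the operator $G$ on $\mathcal H$ by

$$\langle u,Gw\rangle=E\{u(X)w(X)\}.$$

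Fix an integer $s\ge1$ and a constant $\kappa_0>1$. Let $\kappa=\kappa_n\in[1,\kappa_0]$ be any sequence. We make the following assumptions.

**(AS.1)** $|\alpha|\le1$, $\int m_d=0$, and each $m_d$ and its first $s$ derivatives are bounded by 1 in absolute value.

**(AS.2)** For some $a>0$, the spectrum of $G$ lies in $[a,\kappa a]$.

**(AS.3)** $f\le B_n=\exp\{(\log n)^{2/3}\}$.

**(AS.4)** The error $\varepsilon$ is independent of $X$, with mean 0, variance $\sigma^2$ and $E\varepsilon^4\le12$.

Since $\langle1,G1\rangle=1$, we have $1/\kappa\le a\le1$. The case $\kappa=1$ means that the covariates are uniform and pairwise independent. With uniform marginals, the small eigenvalues of $G$ are the concurvity measures of Donnell *et al.* [7]. Assumption (AS.3) enters the upper bound only through the two inequalities (10) in the Appendix.

We study the minimax risk

$$R_n=\inf_{\hat\sigma^2}\ \sup\ E|\hat\sigma^2-\sigma^2|,$$

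where the supremum is over (AS.1)–(AS.4). The natural scale for it is

$$V=D\,(D/n)^{2s},$$

the order of the squared approximation error when $n$ parameters are shared among $D$ components.

**Proposition 2.1** *If $D=o(n)$, then $C^{-1}n^{-1/2}\le R_n\le C(n^{-1/2}+V)$ for a constant $C$ and all large $n$.*

The root-$n$ rate therefore persists while $D=O(n^{(4s-1)/(4s+2)})$, and in that range dependence does not affect the rate.

### 2.2 Variance Estimation with Many Covariates

From now on we consider larger $D$.

**(AS.5)** $\log D/\log n\to\delta$, where $(4s-1)/(4s+2)<\delta<1$.

Define

$$\Lambda=\log\{n\min(1,V)^2\},\qquad\lambda=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\ell=\lambda/s,$$

and

$$T=\min_{J=0,1,2,\dots}\ \frac{\Lambda+J(J+1)\ell}{4s+2J+1}.\tag{2}$$

If $\kappa=1$, then $\lambda=\infty$, and we use the conventions $0\cdot\infty=0$ and $0^0=1$. Under (AS.5), $\Lambda$ is of exact order $\log n$.

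**Theorem 2.1** *Under (AS.5), for every $\eta\in(0,1)$ and all large $n$,*

$$\tfrac13\min\left\{1,\;Ve^{-2s(1+\eta)T}\right\}\ \le\ R_n\ \le\ Ve^{-2s(1-\eta)T}.$$

*The lower bound remains valid if the errors are normal with $\sigma^2\in[1,2]$, and $f$ is positive and smooth with every bivariate marginal density within $D^{-1/3}$ of 1. For $\kappa=1$ it remains valid if $f\equiv1$ is known.*

The dependence condition in [14] is $\sup|f_{dd'}/(f_df_{d'})-1|<1$, where $f_{dd'}$ is a bivariate density. In our least favorable designs, this supremum tends to zero uniformly over all pairs of covariates.

For fixed $\kappa>1$, the risk falls below $V$ by a factor that is smaller than any power of $n$ but larger than any power of $\log n$.

**Corollary 2.1** *Suppose that (AS.5) holds, $V\le1$, and $\kappa>1$ is fixed. Then*

$$R_n=V\exp\left\{-(2+o(1))\sqrt{s\lambda\Lambda}\right\}.$$

The next corollary specializes to the smoothness used for local linear fitting.

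**Corollary 2.2** *Let $s=2$ and $D=\lfloor n^\delta\rfloor$, with $0<\delta<1$.*

*(a) For any sequence $\kappa\in[1,\kappa_0]$, $R_n=O(n^{-1/2})$ if and only if $\delta\le7/10$.*

*(b) Let $\kappa=1$. Then $R_n=n^{(5\delta-8)/9+o(1)}$ for $7/10<\delta\le4/5$, and $R_n=n^{5\delta-40/9+o(1)}$ for $4/5\le\delta<8/9$. For $\delta>8/9$, $R_n$ is bounded away from zero.*

*(c) Let $\kappa>1$ be fixed. Then $R_n\to0$ if and only if $\delta\le4/5$.*

*(d) Let $\kappa=1+n^{-\beta}$ with $\beta>0$, and let $7/10<\delta\le4/5$. Then*

$$\frac{\log R_n}{\log n}\to5\delta-4-\min_{J=0,1,\dots}\frac{4(10\delta-7)+2J(J+1)\beta}{2J+9}.$$

*This equals the exponent under independence if and only if $\beta\ge2(10\delta-7)/9$.*

In the range of part (d), the independence assumption costs nothing in the exponent only if it is accurate to a specific power of $n$. As $\beta$ decreases to zero, the exponent passes through infinitely many linear pieces.

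### 2.3 Plug-in Bandwidth Estimators

The lower bound carries over to the target of the plug-in method, even when all its other ingredients are known. Add to (1) a uniform covariate $X_{D+1}$, independent of everything else. Give it a known smooth component with $\theta=\operatorname{Var}\{m_{D+1}''(X_{D+1})\}>0$. For a local linear fit with kernel $K$, formula (12) of [14] prescribes

$$h=\left(\frac{\sigma^2\int K^2}{n\,\theta\,\{\int x^2K(x)\,dx\}^2}\right)^{1/5}.$$

**Corollary 2.3** *Let $s=2$, let $\kappa>1$ be fixed, and let $D=\lfloor n^\delta\rfloor$ with $26/35<\delta<1$. There is $c>0$ such that every selector $\hat h$ satisfies*

$$\liminf_{n\to\infty}\ \sup\ P\left(|\hat h/h-1|\ge n^{-2/7+c}\right)\ge1/2,$$

*where the supremum is over (AS.1)–(AS.4) with normal errors and $\sigma^2\in[1,2]$.*

Under independence, by contrast, $R_n\le n^{-4/9+o(1)}$ for all $\delta\le4/5$. Thus for $26/35<\delta\le4/5$ the obstruction to the rate $n^{-2/7}$ comes from dependence. The corollary concerns estimation of the prescribed value $h$ when the other components have two derivatives. It makes no claim about the minimizer of the exact mean average squared error, and it does not conflict with results for fixed $D$.

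## 3 Variance Estimation Algorithm

The estimator is designed to prove the upper bound. It uses $s$, $\kappa$ and $\kappa_0$, and we make no claim about its behavior in moderate samples. It combines three known devices:

- products of residuals from independent undersmoothed fits (Newey and Robins [13]);
- coarse-to-fine iteration, as in cascadic multigrid (Bornemann and Deuflhard [3]), here with Chebyshev step sizes;
- a hyperbolic truncation of the kind used for higher order influence functions (Robins *et al.* [15]).

Let $\mathcal S_k\subset\mathcal H$ consist of the functions whose components are polynomials of degree less than $s$ on each of $k$ equal bins. Let $P_k$ be the Lebesgue projection onto $\mathcal S_k$, with kernel $P_k(x,x')$. It acts on each component separately. By Taylor's theorem and the form of the Legendre basis on a bin,

$$\|(m-P_km)_d\|_\infty\le Ck^{-s},\qquad\|m-P_km\|^2\le CDk^{-2s},\qquad P_k(x,x)\le CDk.\tag{3}$$

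Split the sample into batches of size $b=\lfloor n/\log^3n\rfloor$. An *update* with resolution $k$ and step size $\gamma$ takes a fresh batch and smooths its residuals on all covariates simultaneously:

$$\hat m\leftarrow\hat m+\frac\gamma b\sum_{i\in\text{batch}}P_k(\cdot,X_i)\{Y_i-\hat m(X_i)\}.$$

The mean residual $\bar r=m-E\hat m$ then changes by

$$\bar r\leftarrow(I-\gamma P_kG)\bar r.\tag{4}$$

**Step 1 (pilot fit).** Start from $\hat m=0$ and make $\lceil\log^2n\rceil$ updates with $\gamma=1/\kappa_0$. The resolution $k_P$ is the least power of 2 not below $n/(D\log^4n)$.

**Step 2 (refinement).** Continue according to a *schedule*. This is a list of $O(\sqrt{\log n})$ pairs $(t,\gamma)$, with nondecreasing *levels* $t\ge0$ and step sizes $0<\gamma\le\kappa_0$. At level $t$, the resolution is the least power of 2 not below $ne^t/D$. The *cost* of a schedule is the sum of its levels.

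**Step 3 (evaluation).** Compute two fits $\hat m$ and $\hat m'$ from disjoint sets of batches, possibly with different schedules. On one further batch, compute

$$Q(\hat m,\hat m')=\frac1b\sum_i\{Y_i-\hat m(X_i)\}\{Y_i-\hat m'(X_i)\}.$$

When several schedules are used, all unprimed fits share one set of batches, all primed fits share another, and the evaluation batch is common. Put $V_P=V\log^{8s}n$.

**Lemma 3.1** *Assume (AS.1)–(AS.5). The pilot fit has $\|\bar r\|^2\le CV_P$. For fits with mean residuals $\bar r,\bar r'$ and costs $c,c'$,*

$$EQ(\hat m,\hat m')=\sigma^2+\langle\bar r,G\bar r'\rangle.$$

*Both $Q(\hat m,\hat m')$ and $\langle m-\hat m,m-\hat m'\rangle$ have variance at most $n^{o(1)}V^2e^{c+c'-\Lambda}$, uniformly over the model.*

It remains to choose the schedules. Fix $\eta\in(0,1)$ and let $M=\lceil\log n\rceil$.

**Case A: $\lambda=o(\log n)$.** Let $\nu=\lceil(T/\ell)^{1/2}\rceil$ and consider the intervals

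$$I_i=[\kappa^{-i/M},\ \kappa^{1+(1-i)/M}],\qquad i=1,\dots,M.$$

The $i$th schedule makes $\nu$ updates at each of the levels $j(1-\eta)\nu\ell$, $j=1,\dots,\nu$. At each level, the step sizes are the reciprocals of the $\nu$ Chebyshev nodes of $I_i$. Call the resulting fits $\hat m_{[i]}$ and $\hat m'_{[i]}$, and set

$$\hat\sigma^2=\min_iQ(\hat m_{[i]},\hat m_{[i]}').$$

**Case B: $\liminf\lambda/\log n>0$.** Replace $\ell$ by $\min(\ell,\log n)$, which does not change $T$. For real $t$, let $\hat m_{(t)}$ use one update with $\gamma=1$ at each nonnegative level among $\dots,t-2\ell,t-\ell,t$. For $t<0$ this is the pilot fit. Put

$$U=(1-\eta)T,\qquad U_i=U-\ell+i\ell/M,\qquad z_i=\hat m_{(U_i)}-\hat m_{(U_{i-1})},$$

and define $z_i'$ from the primed fits. With $l$ running over the evaluation batch, set

$$\hat\sigma^2=Q(\hat m_{(U)},\hat m'_{(U-\ell)})+\sum_{\substack{i,j\ge1\\i+j\le M}}\left\{\frac1b\sum_lz_i(X_l)z_j'(X_l)-\langle z_i,z_j'\rangle\right\}.$$

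**Theorem 3.1** *Under (AS.1)–(AS.5), in either case,*

$$E|\hat\sigma^2-\sigma^2|\le Ve^{-2s(1-\eta)T}(\log n)^C$$

*for a constant $C$ and all large $n$, uniformly over the model.*

## 4 A Least Favorable Example

The design will contain two hidden chains of additive functions, one a link longer than the other. Neighbors in a chain are correlated, and the functions oscillate faster as one moves along it. The regression function is built from one of the two chains. Which chain is used affects $\sigma^2$, but the data can reveal the choice only through correlations that travel to the end of the chain and back. The tridiagonal structure is borrowed from lower bounds for first-order optimization (Nesterov [12]). Here it gives a bound on all estimators.

**Resolutions.** Fix a small $\eta>0$ and put

$$q=e^{-(1+\eta)\lambda},\qquad J=\lfloor T/\ell\rfloor,\qquad t_*=(\log n)^{1/4},$$

$$t_j=t_*+(1+\eta)\{T-(J-j)\ell\},\qquad j=0,\dots,J.$$

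For $j\in\{0,\dots,J,*\}$, let $k_j=\lceil ne^{t_j}/D\rceil$ and $p_j=2Dk_j$. Let $\Phi_j(x)\in\mathbb R^{p_j}$ have the coordinates

$$(Dk_j)^{-1/2}\cos(2\pi lx_d),\quad(Dk_j)^{-1/2}\sin(2\pi lx_d),\qquad1\le l\le k_j,\ 1\le d\le D.$$

Then $|\Phi_j(x)|=1$, $\int\Phi_j=0$ and $\int\Phi_j\Phi_j^T=I/p_j$.

**Chains.** Chain 1 has nodes $0,\dots,J$. Chain 0 has nodes $0,\dots,J-1$, and is empty if $J=0$. To node $j$ of chain $\omega$ attach the additive function $e_{\omega j}=g_{\omega j}^T\Phi_j$. We also use one extra function $e_*=g_*^T\Phi_*$.

Collect all coefficients in a vector $g$, and the $r=2J+2$ functions in a vector $e(x)$. Write

$$e(x)=D^{-1/2}\sum_d\psi_d(x_d),\qquad\Psi=\int ee^T.$$

Let $\mathcal K$ be the set of $g$ for which $\|\Psi\|\le1+n^{-1/3}$ and every coordinate of every $\psi_d$ is bounded in absolute value by $\log n$. Both conditions bound seminorms of $g$, so $\mathcal K$ is symmetric and convex.

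**Design.** Let $\Sigma_\omega$ be the tridiagonal matrix, indexed by the nodes of chain $\omega$, with diagonal entries $(1+q^2)/(1+q)^2$ and adjacent entries $q/(1+q)^2$. Its spectrum lies in $[1/\kappa',1]$, where $\kappa'=(1+q)^2/(1-q)^2$. Define

$$A=\operatorname{diag}(\Sigma_0^{-1}-I,\ \Sigma_1^{-1}-I,\ 0),\qquad f_g(x)=Z_g^{-1}\exp\{-\tfrac12e(x)^TAe(x)\},\tag{5}$$

where $Z_g$ is the normalizing constant. The matrix $A$ is positive semidefinite.

**Hypotheses.** Under hypothesis $\omega\in\{0,1\}$, the errors are $N(0,\sigma_\omega^2)$ and

$$m=\tau\sum_j[\Sigma_\omega^{-1}]_{0j}\,e_{\omega j}+\tau_*e_*,\qquad\sigma_0^2=2,\qquad\sigma_1^2=2-\Delta,\tag{6}$$

where

$$\Delta=\tau^2\left([\Sigma_1^{-1}]_{00}-[\Sigma_0^{-1}]_{00}\right).$$

Terms belonging to an empty chain are zero. We take $\tau_*^2=Ve^{-2st_*}/\log^4n$, and we take $\tau$ as large as possible subject to $\tau^2\le Ve^{-2st_0}/\log^4n$ and $\Delta\le1$. The term $\tau_*e_*$ acts as extra noise and matters only when $V>1$.

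**Prior.** Let $\pi$ be the standard normal law of $g$. Under both hypotheses, draw $g$ from the probability measure proportional to

$$1_{\mathcal K}(g)\,Z_g^n\,\pi(dg).\tag{7}$$

Then draw the sample from (5) and (6), and call its unconditional law $\mathbb P_\omega$. The factor $Z_g^n$ cancels the normalizing constants in the likelihood.

**Theorem 4.1** *Assume (AS.5), and let $\eta>0$ be sufficiently small. Then:*

*(a) For large $n$ and every $g\in\mathcal K$, both models satisfy (AS.1)–(AS.4), and all bivariate marginals of $f_g$ are within $D^{-1/3}$ of 1.*

*(b) For large $n$, $\Delta\ge\min\{1,Ve^{-2s(1+2\eta)T}\}$.*

*(c) The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

## A Appendix: Proofs

Constants $C$ do not depend on $n$ or on the member of the model, and may change from line to line.

We begin with some properties of $T$. Let

$$F(t)=(4s+1)t+2\sum_{j\ge1}(t-j\ell)_+=\max_{J\ge0}\{(4s+2J+1)t-J(J+1)\ell\}.$$

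This function is convex and increasing, with $F(0)=0$, and (2) says that $F(T)=\Lambda$. Summing the series gives, for $t\ge0$,

$$4st+t^2/\ell\le F(t)\le(4s+1)t+t^2/\ell.\tag{8}$$

Since $\kappa\le\kappa_0$, $\ell$ is bounded away from zero. Under (AS.5) it follows that

$$C^{-1}\sqrt{\log n}\le T\le\frac\Lambda{4s+1},\qquad T/\ell\le C\sqrt{\log n}.\tag{9}$$

In particular, powers of $\log n$ and of $e^{t_*}$ are $e^{o(T)}$. We also use $(\log n)^{O(\sqrt{\log n})}=n^{o(1)}$ and $e^{-\lambda}=\tanh(\frac14\log\kappa)$.

**Proof of Proposition 2.1:** For the lower bound, take $m=0$, $f\equiv1$ and normal errors with variances 1 and $1+n^{-1/2}$. The Kullback–Leibler divergence between the two samples is bounded, so the two-point argument applies.

For the upper bound, take $k=\lfloor n/(2sD)\rfloor$, so that $\dim\mathcal S_k\le n/2$. Let $\mathbf R$ be the residual projection for least squares on $\mathcal S_k$, and let $\mathbf w$ be the vector of values of $m-P_km$. Then

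$$\frac{\mathbf Y^T\mathbf R\mathbf Y}{\operatorname{tr}\mathbf R}-\sigma^2=\frac{(\boldsymbol\varepsilon^T\mathbf R\boldsymbol\varepsilon-\sigma^2\operatorname{tr}\mathbf R)+2\mathbf w^T\mathbf R\boldsymbol\varepsilon+\mathbf w^T\mathbf R\mathbf w}{\operatorname{tr}\mathbf R}.$$

Here $\operatorname{tr}\mathbf R\ge n/2$, and $E|\mathbf w|^2\le CnV$ by (3) and (AS.2). The three terms have expected absolute values at most $Cn^{-1/2}$, $C(V/n)^{1/2}$ and $CV$. ∎

**Proof of Lemma 3.1:** Define $|w|_*=B_n\|w\|+\max_{d\ge1}\|w_d\|_\infty$. For $u,w\in\mathcal H$,

$$E\{u(X)^2w(X)^2\}\le CB_n\|u\|^2|w|_*^2,\qquad\|(Gw)_d-f_dw_d\|_\infty\le2B_n\|w\|.\tag{10}$$

For the first inequality, use $f\le B_n$ and expand under Lebesgue measure, which gives $\int u^2w^2\le C\|u\|^2\|w\|^2+C\sum_d\int u_d^2w_d^2$. The second follows from

$$(Gw)_d=f_dw_d+\int f\,(w-w_d)\,dx_{-d}-\int fw.$$

Applying (AS.2) to functions of $x_d$ alone shows that $\kappa_0^{-1}\le f_d\le\kappa_0$ almost everywhere.

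*Means.* Put $\vartheta=1-\kappa_0^{-2}$. After $l$ pilot updates, write $\bar r_l=w+u_l$, where $w=m-P_{k_P}m$ and $u_l\in\mathcal S_{k_P}$. On $\mathcal S_{k_P}$ the operator in (4) has norm at most $\vartheta$. Hence, by (3),

$$\|\bar r_l\|\le\vartheta^l\|m\|+C\|w\|\le C(\vartheta^l\sqrt D+\sqrt{V_P}).$$

At $l=\lceil\log^2n\rceil$ this proves the first claim.

On a single bin, consider the map that sends a polynomial $u$ of degree less than $s$ to the projection of $(1-f_d/\kappa_0)u$. It has norm at most $\vartheta$ for the root mean square norm on that bin. Let $y_l$ be the largest root mean square of a component of $u_l$ over a bin. By (4) and (10),

$$y_{l+1}\le\vartheta y_l+\max_d\|w_d\|_\infty+2B_n\|\bar r_l\|.$$

For polynomials of degree less than $s$, the root mean square and supremum norms on a bin are equivalent. Therefore

$$|\bar r_l|_*\le CB_n\{(l+1)\vartheta^l\sqrt D+\sqrt{V_P}\}.\tag{11}$$

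The univariate projections are uniformly bounded in supremum norm. By (10), each update in Step 2 thus multiplies $|\bar r|_*$ by at most $C$. Consequently $|\bar r|_*^2\le n^{o(1)}V$ throughout Step 2.

*Variances of the fits.* For a fit whose current resolution is $k_-$, let

$$v=\sup_{\|u\|=1}\operatorname{Var}\langle u,\hat m\rangle,\qquad W=Dk_-v.$$

By (3), $\operatorname{Var}\hat m(x)\le CW$ for every $x$.

Consider an update at resolution $k\ge k_-$, and let $\|u\|=1$. The conditional variance of the new value of $\langle u,\hat m\rangle$, given the old fit, has expectation at most

$$\frac{\gamma^2}bE\left[(P_ku)(X)^2\{\sigma^2+\bar r(X)^2+CW\}\right].$$

The centered conditional mean of the new fit is $(I-\gamma P_kG)(\hat m-E\hat m)$, and $\hat m-E\hat m\in\mathcal S_k$ because the spaces are nested. Using (10), we obtain

$$v_{\rm new}\le\left\|(I-\gamma P_kG)|_{\mathcal S_k}\right\|^2v+\frac Cb\left(1+B_n|\bar r|_*^2+W\right).\tag{12}$$

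In Step 1, $Dk_P/b\to0$, so the total coefficient of $v$ in (12) is eventually at most $\vartheta$. Iterating and using (11) shows that the pilot fit has $W\le n^{o(1)}(1+V)$.

In Step 2, we have $v\le W\log^4n/n$. For an update at level $t$, (12) therefore gives

$$W_{\rm new}\le Ce^t(\log n)^4\left(1+B_n|\bar r|_*^2+W\right).$$

After a schedule of cost $c$,

$$W\le n^{o(1)}(1+V)e^c,\qquad v\le n^{-1+o(1)}(1+V)e^c.\tag{13}$$

*Evaluation.* Given both fits, $Q$ has mean $\sigma^2+\langle m-\hat m,G(m-\hat m')\rangle$. The formula for $EQ$ follows because the fits are independent. The expected conditional variance of $Q$ is at most

$$\frac1bE\left[\{(\varepsilon+\bar r(X))^2+CW\}\{(\varepsilon+\bar r'(X))^2+CW'\}\right].$$

Conditioning on $\hat m'$ also gives

$$\operatorname{Var}\langle m-\hat m,G(m-\hat m')\rangle\le Cv(\|\bar r'\|^2+W')+Cv'\|\bar r\|^2,$$

and the same bound holds with $I$ in place of $G$. By (10), (13) and (AS.4), each of these expressions is at most $n^{-1+o(1)}(1+V)^2e^{c+c'}$. Finally, $(1+V)^2/n\le4V^2e^{-\Lambda}$. ∎

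**Proof of Theorem 3.1:** *Case A.* By (8), $T=o(\Lambda)$, $T^2/\ell\sim\Lambda$ and $\nu\to\infty$. Each schedule has $\nu^2=O(\sqrt{\log n})$ updates, and its cost $c$ satisfies

$$2c=(1-\eta)\ell\nu^3(\nu+1)=(1-\eta+o(1))\Lambda.$$

Write $Q_i=Q(\hat m_{[i]},\hat m'_{[i]})$. Lemma 3.1 gives

$$E\max_i|Q_i-EQ_i|\le Ve^{-(\eta/2+o(1))\Lambda}\le Ve^{-2sT}.$$

Some interval $I_{i^*}$ contains the spectrum of $G$, and its endpoints have ratio $\kappa^{1+1/M}$. On this interval, the standard Chebyshev bound for the step sizes at one level is

$$\left|\prod_{j=1}^\nu(1-\gamma_jx)\right|\le2\tanh^\nu\left(\frac{1+1/M}4\log\kappa\right)\le2(1+1/M)^\nu e^{-\nu\lambda}\le\tfrac12e^{-(1-\eta)\nu\lambda}$$

for large $n$.

Let $\|\cdot\|_f$ be the $L^2(f)$ norm, and let $\Pi$ be the $L^2(f)$ projection onto the space $\mathcal S_k$ used at level $t$. The operator $P_kG$ annihilates $\bar r-\Pi\bar r=m-\Pi m$. On $\mathcal S_k$ it is self-adjoint for the $L^2(f)$ inner product, with spectrum in $I_{i^*}$. By (3) and (4), the $\nu$ updates of schedule $i^*$ at level $t$ yield

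$$\|\bar r_{\rm new}\|_f\le C\sqrt Ve^{-st}+\tfrac12e^{-(1-\eta)\nu\lambda}\|\bar r\|_f.$$

Successive levels differ by $(1-\eta)\nu\lambda/s$. Induction therefore gives $\|\bar r\|_f\le C\sqrt{V_P}e^{-st}$ after level $t$. The last level is at least $(1-\eta)T$, so

$$EQ_{i^*}\le\sigma^2+CV_Pe^{-2s(1-\eta)T}.$$

For every $i$ we have $EQ_i\ge\sigma^2$, since the two fits have the same mean. Hence

$$|\hat\sigma^2-\sigma^2|\le\max_i|Q_i-EQ_i|+EQ_{i^*}-\sigma^2,$$

which proves the result in this case.

*Case B.* Put $\mathcal E=G-I$, so that $\|\mathcal E\|\le\kappa-1\le Ce^{-s\ell}$. Let $\bar r_t$ be the mean residual of $\hat m_{(t)}$, and let $P_{(t)}$ be the projection at level $t$. For $t\ge0$, (4) gives

$$\bar r_t=(I-P_{(t)})m-P_{(t)}\mathcal E\bar r_{t-\ell}.$$

The schedules have bounded length. Induction from the pilot fit therefore shows that $\|\bar r_t\|\le C\sqrt{V_P}e^{-st}$ for all real $t\le U$.

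Write $\bar r=\bar r_{U-\ell}$. Since $\bar r_U=(I-P_{(U)}G)\bar r$,

$$\begin{aligned}\langle\bar r_U,G\bar r\rangle&=-\langle\bar r,\mathcal E\bar r\rangle-\|\mathcal E\bar r\|^2+\|(I-P_{(U)})(m+\mathcal E\bar r)\|^2\\&=-\langle\bar r,\mathcal E\bar r\rangle+O(V_Pe^{-2sU}).\end{aligned}$$

Let $\bar z_i=Ez_i$ for $i\le M$, and let $\bar z_{M+1}=\bar r_U$. Then $\bar r=\sum_{i=1}^{M+1}\bar z_i$. Since $\ell/M\le1$, we have $\|\bar z_i\|\le C\sqrt{V_P}e^{-sU_i}$.

The double sum in $\hat\sigma^2$ has mean $\sum_{i+j\le M}\langle\bar z_i,\mathcal E\bar z_j\rangle$. This cancels the corresponding terms of $-\langle\bar r,\mathcal E\bar r\rangle$. Each remaining pair has $U_i+U_j\ge2U-\ell$, and so contributes $O(V_Pe^{-2sU})$. The bias is therefore $O(M^2V_Pe^{-2sU})$.

The cost of $\hat m_{(t)}$ is $c(t)=\sum_{j\ge0}(t-j\ell)_+$, which is convex and nondecreasing. For $i,j\ge0$ with $i+j\le M$, it follows that

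$$c(U_i)+c(U_j)\le c(U)+c(U-\ell)=F(U)-4sU\le(1-\eta)\Lambda-4sU.$$

Each $z_i$ is a difference of two residuals. Thus $\hat\sigma^2$ is a signed sum of $O(M^2)$ statistics of the two kinds in Lemma 3.1, all of which obey this cost bound. Its standard deviation is at most $n^{o(1)}Ve^{-2sU-\eta\Lambda/2}\le Ve^{-2sU}$. ∎

**Proof of Theorem 4.1(a) and (b):** *The regression function and the gap.* Let $d_j=1+q^2+\dots+q^{2j}$, with $d_{-1}=0$. This is the determinant of the $j\times j$ tridiagonal matrix with diagonal entries $1+q^2$ and adjacent entries $q$. Cramer's rule gives

$$[\Sigma_1^{-1}]_{0j}=(1+q)^2(-q)^j\,d_{J-j}/d_{J+1}.$$

The same formula, with $J-1$ in place of $J$, holds for $\Sigma_0$. Using $d_J^2-d_{J-1}d_{J+1}=q^{2J}$, we obtain

$$|[\Sigma_\omega^{-1}]_{0j}|\le4q^j,\qquad\Delta=\frac{(1+q)^2}{d_Jd_{J+1}}\,\tau^2q^{2J}.$$

The fraction is bounded above and away from zero, and $q^je^{-st_0}=e^{-st_j}$. Hence either $\Delta=1$ or $\Delta\ge C^{-1}Ve^{-2st_J}/\log^4n$. Together with (9), this proves (b).

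For $g\in\mathcal K$, Bernstein's inequality for trigonometric polynomials bounds $m_d$ and its first $s$ derivatives by

$$CD^{-1/2}\log n\left(\tau\sum_jq^jk_j^s+\tau_*k_*^s\right)\le\frac{C(J+2)}{\log n}\to0.$$

So (AS.1) holds. Assumption (AS.4) holds because $1\le\sigma_\omega^2\le2$.

*The design.* If $\kappa=1$, then $A=0$ and $f_g\equiv1$. Otherwise let $\zeta=\kappa'-1$, which is bounded and satisfies $\|A\|\le\zeta$. With $\xi\sim N(0,A)$,

$$Z_gf_g(x)=E_\xi\cos\{\xi^Te(x)\}.$$

Fix $\xi$ and put $\phi_d=D^{-1/2}\xi^T\psi_d$ and $w=|\xi|\sqrt r\log n$. Then $\int\phi_d=0$, $|\phi_d|\le w/\sqrt D$ and $\sum_d\|\phi_d\|^2=\xi^T\Psi\xi$.

Let $\chi$ be the product over $d$ of the integrals $\int\exp(\mathrm i\phi_d)$. Let $\chi_{-d}$ and $\chi_{-dd'}$ be the same product with the indicated factors omitted. Each factor has modulus at most 1 and differs from $\exp(-\|\phi_d\|^2/2)$ by at most $Cw^3D^{-3/2}$. Hence all of these products equal

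$$\chi_0+O(w^2/D+w^3/\sqrt D),\qquad\text{where }\chi_0=\exp(-\xi^T\Psi\xi/2).\tag{14}$$

Take $u\in\mathcal H$ with $\|u\|=1$. Put $y=\int ue$, $\mu_d=\int u_d\exp(\mathrm i\phi_d)$ and $v_d=\int u_d^2\exp(\mathrm i\phi_d)$. Expanding the square gives

$$\int u^2\exp(\mathrm i\xi^Te)=u_0^2\chi+\sum_d(2u_0\mu_d+v_d)\chi_{-d}+\sum_{d\ne d'}\mu_d\mu_{d'}\chi_{-dd'}.$$

Taylor's theorem and $\sum_d\|u_d\|\le\sqrt D$ give

$$\sum_d|\mu_d|\le w,\qquad\sum_d|\mu_d|^2\le w^2/D,\qquad\sum_d\mu_d=\mathrm i\xi^Ty+O(w^2/\sqrt D).$$

Moreover, $|\xi^Ty|\le w$, $|v_d|\le\|u_d\|^2$ and $\operatorname{Re}v_d=\|u_d\|^2\{1+O(w^2/D)\}$. Combining these with (14),

$$\int u^2\cos(\xi^Te)=\chi_0\{1-(\xi^Ty)^2\}+O\{(w^2+w^5)/\sqrt D\}.$$

Now take the expectation over $\xi$. Let

$$B=A^{1/2}\Psi A^{1/2},\qquad\Gamma=A^{1/2}(I+B)^{-1}A^{1/2},\qquad Z_0=E\chi_0=\det(I+B)^{-1/2}.$$

We have $Z_0\ge e^{-Cr}=n^{-o(1)}$ and $E(w^2+w^5)\le\zeta(\log n)^C$. Therefore

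$$\frac{Z_g}{Z_0}\int u^2f_g=1-y^T\Gamma y+O(\zeta D^{-1/2}n^{o(1)}).\tag{15}$$

Taking $u=1$ shows that $Z_g/Z_0=1+O(\zeta D^{-1/2}n^{o(1)})$. In particular $f_g\le1/Z_g\le e^{Cr}\le B_n$, which is (AS.3).

By the Cauchy–Schwarz inequality, $yy^T\preceq\Psi$. Hence

$$0\le y^T\Gamma y\le\frac{\|B\|}{1+\|B\|},\qquad\|B\|\le(1+n^{-1/3})\zeta.$$

By (15), the spectrum of $G$ lies in $[(1+\zeta)^{-1}-o(\zeta),\,1+o(\zeta)]$. The logarithm of its condition number is thus at most $(1+o(1))\log\kappa'$. Convexity of $\operatorname{artanh}$ gives

$$\log\kappa'=4\operatorname{artanh}(e^{-\eta\lambda}e^{-\lambda})\le e^{-\eta\lambda}\log\kappa.$$

Since $\lambda$ is bounded away from zero, (AS.2) holds for large $n$.

Finally, the bivariate marginal of $f_g$ at $(x_d,x_{d'})$ is

$$Z_g^{-1}E_\xi\operatorname{Re}\left[\exp\{\mathrm i\phi_d(x_d)+\mathrm i\phi_{d'}(x_{d'})\}\chi_{-dd'}\right].$$

By (14), this is $1+O(D^{-1/2}n^{o(1)})$ uniformly. ∎

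**Proof of Theorem 4.1(c):** The design $\mathbf X=(X_1,\dots,X_n)$ has the same law under both hypotheses. It is therefore enough to compare the conditional laws of $\mathbf Y$ on a set of designs whose probability tends to 1.

*Step 1: the posterior is nearly normal.* We first show that $\pi(\mathcal K)\to1$. Under $\pi$, each coordinate of $\psi_d(x)$ is standard normal. A trigonometric polynomial of degree $k$ is bounded by twice its largest absolute value on a regular grid of $\lceil4\pi k\rceil$ points. A union bound over polynomially many points therefore gives the supremum condition. The entries of $\Psi-I$ have mean zero and variance at most $2/n$, so Chebyshev's inequality gives the condition on $\Psi$.

Let $\Pi_{\mathbf X}$ be the probability measure proportional to

$$\exp\left\{-\tfrac12\sum_ie(X_i)^TAe(X_i)\right\}\pi(dg).$$

It is a centered normal law. Its covariance is at most $I$, because $A\succeq0$. By (7), the conditional law of $g$ given $\mathbf X$ is $\Pi_{\mathbf X}$ conditioned on $\mathcal K$.

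Anderson's inequality [1] implies that reducing the covariance of a centered normal law cannot reduce the probability of a symmetric convex set. Thus $\Pi_{\mathbf X}(\mathcal K)\ge\pi(\mathcal K)$ for every $\mathbf X$. We may therefore replace the posterior by $\Pi_{\mathbf X}$, at a total variation cost of $o(1)$ uniformly in $\mathbf X$. After this replacement, $\mathbf Y$ given $\mathbf X$ is centered normal under hypothesis $\omega$. Call its covariance $\mathbf C_\omega$.

*Step 2: the Gram matrices are close to the identity.* Let $I+N_j$ be the $n\times n$ Gram matrix of $\Phi_j(X_1),\dots,\Phi_j(X_n)$. The matrix $N_j$ has zero diagonal. We claim that, with probability tending to 1 uniformly in $g\in\mathcal K$,

$$\|N_j\|\le\rho_j:=e^{-t_j/2}\log^3n\qquad\text{for all }j\in\{0,\dots,J,*\}.\tag{16}$$

Note that $\rho_j\le\rho_*\to0$.

By (9), $ne^T/D^2\le(n^2D^{-4s})^{1/(4s+1)}$. Under (AS.5) we have $4s\delta>2$, so this is bounded by a negative power of $n$. For small $\eta$, it follows that $p_j\le D^2$ for all $j$.

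Fix $j$ and drop it from the notation. Under the uniform design, an off-diagonal entry of $N$ is a sum of $D$ independent centered terms. They are bounded by $1/D\le p^{-1/2}$ and have total variance $1/p$. By Bernstein's inequality, the entry exceeds $p^{-1/2}\log^2n$ in absolute value with probability smaller than any power of $n$. Passing to $f_g$ multiplies this probability by at most $B_n^2$. Since all entries are bounded by 1,

$$E\max_{i\ne i'}N_{ii'}^2\le Cp^{-1}\log^4n.\tag{17}$$

We use the following inequality (Tropp [17], Theorem 5.1). For independent random vectors $v_i$ of dimension at most $n$,

$$E\Big\|\sum_iv_iv_i^T\Big\|\le2\Big\|\sum_iEv_iv_i^T\Big\|+C\log n\ E\max_i|v_i|^2.\tag{18}$$

For $S\subset\{1,\dots,n\}$, let $N^S$ retain the entries of $N$ in $S\times S^c$ and set the rest to zero. The average of $N^S$ over all $S$ is $N/4$. Hence $E\|N\|^2\le16\max_SE\|N^S\|^2$.

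Given the observations in $S^c$, the rows of $N^S$ are independent. By (AS.2), $E\{\Phi(X)\Phi(X)^T\}\preceq\kappa_0I/p$. The conditional second moment matrix of a row thus has norm at most $\kappa_0/p$ times the norm of the Gram matrix on $S^c$. The latter norm is at most $1+\|N\|$. From (17) and (18),

$$E\|N\|^2\le C\frac np(1+E\|N\|)+C\frac np\log^5n.$$

Since $n/p_j\le e^{-t_j}\to0$, this gives $E\|N_j\|^2\le Ce^{-t_j}\log^5n$. Markov's inequality and a union bound over the $O(\sqrt{\log n})$ values of $j$ prove (16).

*Step 3: an exact covariance formula.* Suppose that (16) holds. Under $\Pi_{\mathbf X}$, the two chains and $e_*$ are independent.

Fix a chain $\omega$ and stack the vectors $(e_{\omega j}(X_i))_{i\le n}$ over its nodes. Write

$$\mathbf N=\operatorname{diag}(N_j),\qquad\boldsymbol\Sigma=\Sigma_\omega\otimes I_n,\qquad\mathbf H=I-\boldsymbol\Sigma.$$

The stacked vector has covariance $I+\mathbf N$ under $\pi$. Under $\Pi_{\mathbf X}$, its inverse covariance is

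$$(I+\mathbf N)^{-1}+\boldsymbol\Sigma^{-1}-I=(I+\mathbf N)^{-1}(I+\mathbf N\mathbf H)\boldsymbol\Sigma^{-1}.$$

Since $I+\mathbf N=(I+\mathbf N\mathbf H)+\mathbf N\boldsymbol\Sigma$, its covariance is

$$\boldsymbol\Sigma+\boldsymbol\Sigma(I+\mathbf N\mathbf H)^{-1}\mathbf N\boldsymbol\Sigma.$$

The coefficients in (6) cancel the outer factors $\boldsymbol\Sigma$. Consequently

$$\mathbf C_\omega=\left(\sigma_\omega^2+\tau^2[\Sigma_\omega^{-1}]_{00}\right)I+\tau_*^2(I+N_*)+\tau^2\left[(I+\mathbf N\mathbf H)^{-1}\mathbf N\right]_{00},\tag{19}$$

where the last bracket denotes the $n\times n$ block at node 0. The first two terms do not depend on $\omega$, by the definition of $\Delta$.

*Step 4: only walks to the end of the chain remain.* Expand the last block in (19) as a Neumann series. It becomes

$$\sum_{l\ge0}(-1)^l\sum_{j_0=0,\,j_1,\dots,\,j_l=0}\ \prod_{i=1}^l[I-\Sigma_\omega]_{j_{i-1}j_i}\ N_{j_0}N_{j_1}\cdots N_{j_l}.$$

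The inner sum is over walks on the chain with steps in $\{-1,0,1\}$. Because $\Sigma_0$ is the leading submatrix of $\Sigma_1$, walks that avoid node $J$ cancel in $\mathbf C_1-\mathbf C_0$.

Every other walk has $l\ge2J$ steps. It visits $J$ at least once and each $j<J$ at least twice. There are at most $3^l$ walks with $l$ steps, and the entries of $I-\Sigma_1$ are at most $2q$ in absolute value. Thus

$$\|\mathbf C_1-\mathbf C_0\|\le\tau^2\rho_J\prod_{j<J}\rho_j^2\ \sum_{l\ge2J}(6q)^l\rho_*^{\,l-2J}\le2\tau^2(6q)^{2J}\rho_J\prod_{j<J}\rho_j^2.$$

We have $\tau^2q^{2J}\le Ve^{-2st_J}$ and $J=O(\sqrt{\log n})$. The choice of the $t_j$ also gives

$$(4s+1)t_J+2\sum_{j<J}t_j\ge(1+\eta)F(T)=(1+\eta)\Lambda.$$

Hence $\|\mathbf C_1-\mathbf C_0\|^2\le n^{o(1)}V^2e^{-(1+\eta)\Lambda}$.

The errors and $e_*$ alone show that $\mathbf C_0\succeq(1+\tau_*^2/2)I\succeq n^{-o(1)}(1+V)I$. In Frobenius norm, therefore,

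$$\left\|\mathbf C_0^{-1/2}(\mathbf C_1-\mathbf C_0)\mathbf C_0^{-1/2}\right\|_F^2\le n^{o(1)}\frac{nV^2}{(1+V)^2}e^{-(1+\eta)\Lambda}\le n^{o(1)}e^{-\eta\Lambda}\to0.$$

The Kullback–Leibler divergence between the two normal laws is $\frac12\sum_i\{x_i-\log(1+x_i)\}$, where the $x_i$ are the eigenvalues of the matrix inside this norm. It tends to zero, and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 2.1:** For any estimator, the average of $E|\hat\sigma^2-\sigma_\omega^2|$ under $\mathbb P_0$ and $\mathbb P_1$ is at least $\frac12\Delta\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}$. Theorem 4.1, applied with a sufficiently small constant in place of $\eta$, gives the lower bound and the additional statements.

For the upper bound, every subsequence has a further subsequence that falls under Case A or Case B. Apply Theorem 3.1 with $\eta/2$ and absorb the logarithms using (9). ∎

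**Proof of Corollaries 2.1–2.3:** For fixed $\kappa>1$, (8) gives $T\sim\sqrt{\Lambda\lambda/s}$. This proves Corollary 2.1.

For $s=2$ and $D=\lfloor n^\delta\rfloor$ with $\delta>7/10$, we have $V\sim n^{5\delta-4}$ and $\Lambda\sim\min(10\delta-7,1)\log n$. Part (a) of Corollary 2.2 follows from Proposition 2.1 and Theorem 2.1, since $T\le\Lambda/9$ and $V\ge n^{-1/2}e^{\Lambda/2}$. Part (b) uses $T=\Lambda/9$, and part (c) uses $T\asymp\sqrt{\log n}$. For part (d), substitute $\lambda\sim\beta\log n$ in (2). The minimum in (2) is attained at $J=0$ exactly when $\ell\ge\Lambda/9$, which gives the stated condition on $\beta$.

For Corollary 2.3, the added covariate and its known component carry no information about $\omega$. The two values of $h$ have ratio $(1-\Delta/2)^{1/5}$. The condition $\delta>26/35$ is equivalent to $5\delta-4>-2/7$. By Theorem 4.1(b), $\Delta\ge n^{-2/7+2c}$ for some $c>0$ and all large $n$. The events that $\hat h$ is within relative distance $n^{-2/7+c}$ of each of the two values are then disjoint. By Theorem 4.1(c), one of them has probability at most $1/2+o(1)$ under its own hypothesis. ∎

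## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

[2] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[3] F. A. Bornemann and P. Deuflhard. The cascadic multigrid method for elliptic problems. *Numerische Mathematik*, 75:135–152, 1996.

[4] A. Buja, T. J. Hastie, and R. J. Tibshirani. Linear smoothers and additive models. *Annals of Statistics*, 17:453–555, 1989.

[5] L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 101:269–284, 2014.

[6] E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

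[7] D. J. Donnell, A. Buja, and W. Stuetzle. Analysis of additive dependencies and concurvities using smallest additive principal components. *Annals of Statistics*, 22:1635–1668, 1994.

[8] B. Ferrere, F. Gamboa, and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

[9] T. J. Hastie and R. J. Tibshirani. *Generalized Additive Models*. Chapman and Hall, 1990.

[10] M. Jirak, A. Meister, and A. Rohde. Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274, 2026.

[11] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*, 2018.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

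[14] J. D. Opsomer and D. Ruppert. A fully automated bandwidth selection method for fitting additive models. *Journal of the American Statistical Association*, 93:605–619, 1998. Numbering follows the manuscript of February 14, 1996.

[15] J. M. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Institute of Mathematical Statistics, 2008.

[16] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48:3589–3618, 2020.

[17] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser, 2016.

[18] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710, 2018.
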